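# Exact convergence rates of weight-decay penalized ReLU regression under misspecified smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay in a ReLU network controls the second-order total variation of the fit along every line. It is therefore a misspecified penalty for functions with jumps or spatially uneven smoothness. We determine the exponent of the mean squared error, at the best tuning parameter, for fully connected networks of fixed depth and unrestricted width. The results cover jumps and misspecified Besov and Hölder classes, except that for deep networks in dimension $d=2$ we obtain only lower bounds. When $d\ge2$, weight decay is not locally adaptive at any depth. When $d\ge3$ and there are at least two hidden layers, it is polynomially slower than a linear estimator on Besov classes with $p\le2$. For a univariate step and depth $L$, the rate is $n^{-4/\max(7,L+2)}$.

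## 1 Introduction

Consider observations
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $x_i$ are uniform on $\Omega=[0,1]^d$, the $\epsilon_i$ are $N(0,\sigma^2)$ with $\sigma>0$ fixed, and all are independent. A ReLU network of depth $L\ge2$ is given by
$$z_0=x,\qquad z_l=(A_lz_{l-1}+b_l)_+,\qquad f_\theta(x)=A_Lz_{L-1}+b_L,$$
with arbitrary finite widths. We study the objective
$$\|y-f_\theta\|_n^2+\lambda\Big(\frac1L\sum_{l=1}^L\|A_l\|_F^2\Big)^{\kappa L/2},\qquad 0<\kappa\le1,\tag{1}$$
where $\|\cdot\|_n$ is the empirical norm. Ordinary weight decay is $\kappa=2/L$. We write $\hat f_\lambda$ for any network whose objective is within $1/n$ of the infimum over all weights and widths. Its mean squared error (MSE) is $\|\hat f_\lambda-f^*\|_n^2$.

When $d=1$ and $L=2$, weight decay is the second-order total variation penalty, apart from a term involving the end slopes (Savarese et al., 2019). Simon and Shojaie (2021) asked how such penalties behave when $f^*$ is rougher than they assume. Bannick and Simon (2023) bounded the MSE by $n^{-2k(2\ell-1)/(4k\ell-1)}$ for a penalty of order $k$ and a truth of order $\ell<k$, and left lower bounds open. For a second-order penalty and a step, their bound is $n^{-4/7}$, which is slower than the minimax rate for bounded variation.

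This suggests a limitation of weight decay, whereas the known results for networks are mostly favorable. Shallow networks are nearly minimax on their own variation class and on Hölder classes of smoothness below $(d+3)/2$ (Parhi and Nowak, 2023; Yang and Zhou, 2024). Sparse deep networks are *locally adaptive*: they nearly attain the minimax rate on Besov classes with $p<2$, where linear estimators fail (Donoho and Johnstone, 1998; Suzuki, 2019). Zhang and Wang (2023) asked whether weight decay alone gives this property. They obtained a positive answer for a parallel architecture made of many narrow subnetworks.

We show that the answer is negative for fully connected networks, and we identify the rates that they do attain. Table 1 gives examples. The lower bounds hold simultaneously for all $\lambda$, so they apply to cross-validation and to oracle tuning.

**Table 1.** Exponent $r$ of the best MSE $n^{-r+o(1)}$ under weight decay. Here $\alpha$ is defined in (5), and $\beta$ is in the range covered by Theorem 2(b). The shallow Hölder upper bound is due to Yang and Zhou (2024).

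| Truth | $L=2$ | $L\ge3,\ d\ge3$ |
|---|---|---|
| Indicator of a half-space | $\frac{d+3}{4d+3}$ | $\frac{2}{\alpha(L+2)}$ |
| Indicator of a ball | $\frac{d+3}{d^2+3d+3}$ | $\frac{2}{\alpha(L+2)}$ |
| Hölder smoothness $\beta$ | $\frac{2\beta}{2\beta+d}$ | $\frac{2\beta}{\alpha(L-1)\beta+d}$ |
| Sobolev smoothness $\beta$ | $\frac{2\beta}{2\beta+d}$ | $\frac{4\beta}{\alpha\{2(L-1)\beta+d+3\}}$ |

## 2 Preliminaries

Constants $c,C>0$ may depend on all fixed parameters, but not on $n$ or $\lambda$. "With high probability" means with probability tending to one.

Let $P(f)=P^{(L)}(f)$ be the infimum of all $M$ such that $f$ is a uniform limit on $\Omega$ of depth-$L$ networks with $\prod_l\|A_l\|_F\le M$. The layers can be rescaled to have equal norms, so (1) penalizes $P(f)^\kappa$ (Neyshabur et al., 2015). Hence, for every $g$ with $P(g)<\infty$,
$$\|\hat f_\lambda-f^*\|_n^2+\lambda P(\hat f_\lambda)^\kappa\le\|g-f^*\|_n^2+\lambda P(g)^\kappa+2\langle\epsilon,\hat f_\lambda-g\rangle_n+1/n.\tag{2}$$

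The next lemma connects $P$ with total variation. See Nakhleh and Nowak (2026) for closely related properties of deep variation spaces.

**Lemma 1 (Properties of the Penalty).** *We have $P(af+b)=|a|P(f)$, $P^{(L+1)}\le P^{(L)}$, and*
$$P(f+g)^{2/L}\le P(f)^{2/L}+P(g)^{2/L}.$$
*If $P(f)\le M$, then $f$ is $M$-Lipschitz and is a difference of two convex $M$-Lipschitz functions. For consecutive points $v_j\in\Omega$ at spacing $s$ on a line,*
$$\sum_j|f(v_{j+1})-2f(v_j)+f(v_{j-1})|\le4sM.\tag{3}$$

For upper bounds we follow Simon and Shojaie (2021). We take $g$ in (2) to be an approximation of $f^*$, and we control the noise with the following result.

**Theorem 1 (Lemma 8.4 of van de Geer, 2000).** *Fix the design. Suppose $\sup_{g\in\mathcal G}\|g\|_n\le B$ and $\log N(t,\mathcal G,\|\cdot\|_n)\le At^{-a}$ for all $t>0$, where $N$ is the covering number and $0<a<2$. There is $C=C(A,B,a,\sigma)$ such that, for $T\ge C$,*
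$$\Pr\Big\{\sup_{g\in\mathcal G}\frac{\sqrt n\,|\langle\epsilon,g\rangle_n|}{\|g\|_n^{1-a/2}}\ge T\Big\}\le Ce^{-T^2/C^2}.$$

We consider four choices of a class $\mathcal F$ containing $f^*$. Each has an index $\nu$, chosen so that $L_2$ accuracy $\rho$ will cost a penalty of about $\rho^{1-\nu}$.

- **(J)** The single function $1(\phi>0)$. Here $\phi\in C^\infty(\mathbb R^d)$ has a zero in the interior of $\Omega$, and $\nabla\phi\ne0$ at its zeros in $\Omega$. If $L=2$, we require $\phi$ to be affine. Set $\nu=3$.
- **(J′)** For $L=2$ and $d\ge2$, the indicator of a closed ball in the interior of $\Omega$. Set $\nu=d+2$.
- **(B)** The unit ball of $B^\beta_{p,q}(\mathbb R^d)$ restricted to $\Omega$, with $1\le p\le2$, $1\le q\le\infty$ and $\beta>d/p$. Set
$$\nu=\max\Big\{\frac{d+2}{2\beta_0},\frac{d+3}{2\beta_1}\Big\},\qquad\beta_j=\beta-(d-j)\Big(\frac1p-\frac12\Big).\tag{4}$$
- **(H)** The unit ball of the Hölder–Zygmund space $B^\beta_{\infty,\infty}(\mathbb R^d)$ restricted to $\Omega$, with $\beta>0$. Set $\nu=d/(\alpha\beta)$.

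Throughout,
$$\alpha=\alpha_2:=\frac{2d}{d+3}\ \text{ if }L=2,\qquad\alpha=\alpha_3:=\frac{2d(d+3)}{d^2+3d+12}\ \text{ if }L\ge3.\tag{5}$$
We call $d=2$, $L\ge3$ the *planar case*. We put $\bar\alpha=1$ in that case and $\bar\alpha=\alpha$ otherwise.

## 3 Exact convergence rates at every depth

Define
$$\gamma=\max\Big\{\frac2\kappa,\,1+\frac2\alpha\Big\},\qquad r=\frac{2}{\alpha(\nu-1+\gamma)}.\tag{6}$$

We first measure how cheaply a network can fit noise.

**Lemma 2 (Cost of Fitting Noise).** *Fix $\eta\in(0,1/4)$, and put $S(\tau)=n^{1/\alpha}\tau^{1+2/\alpha}$. With high probability, for every $\tau\in[n^{\eta-1/2},n^{-\eta}]$ there is a function $g_\tau$ with*
$$\|g_\tau\|_\infty\le\tau,\qquad\langle\epsilon,g_\tau\rangle_n\ge2\tau^2,\qquad P(g_\tau)\le CS(\tau).$$

**Lemma 3 (Upper Bound on Entropy).** *For every $\alpha'>\bar\alpha$ and all $t>0$,*
$$\log N\big(t,\{f:P(f)\le1,\ f(0)=0\},\|\cdot\|_\infty\big)\le Ct^{-\alpha'}.$$

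The shallow entropy exponent is known (Siegel and Xu, 2024). For deep variation spaces, Nakhleh and Nowak (2026) place it between $\alpha_2$ and $2$, and a separation between shallow and deep norm-constrained approximation appears in arXiv:2612.20642. We prove the estimates we need in the appendices.

Next we bound the approximation error from both sides.

**Lemma 4 (Upper Bound on Approximation Error).** *Suppose $\nu\ge1$. For $f^*\in\mathcal F$ and small $\rho>0$, there is $f_0$ with*
$$\|f_0-f^*\|_2\le C\rho\log^C(1/\rho),\qquad P(f_0)\le C\rho^{1-\nu}\log^C(1/\rho).$$
*For (J) and (J′), the logarithms can be omitted.*

**Lemma 5 (Lower Bound on Approximation Error).** *Exclude (H) in the planar case. Let $\rho^2=n^{-r'}$, with $r'>r$ sufficiently close to $r$, and fix $C_1,\eta>0$.*

*(a) For (J) and (J′), with high probability every $f$ with $P(f)\le C_1\rho^{1-\nu}$ satisfies $\|f-f^*\|_n^2\ge c\rho^2/\log n$.*

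*(b) For (B) and (H), there is $f^*=f_n^*\in\mathcal F$ with $\|f^*\|_2\le C\rho$ such that the same conclusion holds for all $f$ with $P(f)\le n^{-\eta}\rho^{1-\nu}$.*

The difficult Besov functions are a single bump and a row of bumps. By (3), no number of layers makes them cheaper to approximate. Additional layers do make noise cheaper to fit. The next lemma turns this imbalance into a statement about the estimator, although (1) is not convex.

**Lemma 6 (Upper Bound on the Penalty of an Accurate Fit).** *Assume $\kappa<1$ or $\bar\alpha=\alpha$. Let $\rho^2=n^{-r'}$ with $0<r'<1$, and let $f_0$ be deterministic with $\|f_0-f^*\|_2\le C\rho$. Fix $\eta>0$. With high probability, simultaneously for all $\lambda\ge0$,*
$$\|\hat f_\lambda-f^*\|_n\le\rho\quad\Longrightarrow\quad P(\hat f_\lambda)\le C_0P(f_0)+n^{1/\alpha+\eta}\rho^\gamma.$$

Equating the required penalty $\rho^{1-\nu}$ with the permitted penalty $n^{1/\alpha}\rho^\gamma$ gives $\rho^2=n^{-r}$.

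**Theorem 2 (Exact Convergence Rates).** *Fix $\eta>0$. Outside the planar case, the following hold for each of the four classes.*

*(a) There are $f^*=f_n^*\in\mathcal F$ such that, with high probability,*
$$\|\hat f_\lambda-f^*\|_n^2\ge n^{-r-\eta}\qquad\text{for all }\lambda\ge0.$$

*(b) If $\nu\ge1$, there is a deterministic $\lambda_n$ such that, with high probability uniformly over $f^*\in\mathcal F$,*
$$\|\hat f_{\lambda_n}-f^*\|_n^2\le n^{-r+\eta}.$$

*In the planar case, (a) holds for (J) and (B) whenever $\kappa<1$, which includes weight decay. For weight decay, the exponent is*
$$r=\frac{2}{\alpha\nu+\max\{2,\ \alpha(L-1)\}}.$$

The condition $\nu\ge1$ always holds for jumps. It reads $\beta\le2+(d-1)/p$ for (B), and $\beta\le d/\alpha$ for (H). The theorem has the following consequences for weight decay.

1. **There is no local adaptivity when $d\ge2$.** For (B), we have $\alpha\nu\ge(\alpha/\alpha_2)d/\beta_1$. This exceeds $d/\beta$ if $p<2$ or $L\ge3$. In either case, the minimax exponent $2\beta/(2\beta+d)$ is missed for every $\beta>d/p$.

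2. **Deep networks lose to linear estimators.** Least squares on a fixed wavelet space has exponent $2\beta_0/(2\beta_0+d)$ on (B). If $d\ge3$ and $L\ge3$, then $\alpha(d+2)\ge2d$ and $\alpha>1$, so $r$ is strictly smaller. For $d\ge4$ we have $\alpha(d+2)>2d$, and no choice of $\kappa$ repairs this.

3. **Concavity of the penalty causes a second loss.** On (H), with $d\ne2$ and $\beta\le d/\alpha$, the exponent is minimax exactly when $L=2$, or when $d=1$ and $L\le5$. Taking $\kappa=1$ removes this loss. For a univariate step, $r=4/\max(7,L+2)$, which equals the exponent of Bannick and Simon (2023) up to depth five.

4. **A curved jump is best estimated at depth three.** For a ball with $d\ge3$, the exponent is below $1/d$ at depth two. It is larger at depth three, where it exceeds $1/5$ in every dimension, and it decreases with each further layer.

For example, take Sobolev smoothness $\beta=3$ in dimension four. The minimax exponent is $0.6$. Weight decay gives $0.6$, $0.451$ and $0.232$ at depths two, three and six.

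These results concern in-sample error and approximate global minimizers with unrestricted widths. They do not describe gradient descent or out-of-sample error. The exact exponent in the planar case remains open.

## Appendix A. Representing Functions by Networks

### A.1 Layer structure

Normalize the hidden weight matrices to have Frobenius norm one. In the spirit of Chen (2024), call
$$\mathcal E_l=\{w^\top(z_{l-1}(\cdot)-z_{l-1}(0)):|w|\le1\}$$
an *ellipsoid of depth $l$*. Its members are 1-Lipschitz and vanish at zero. A *unit* over $\mathcal E_l$ is a function $\phi=(g+b)_+-b_+$ with $g\in\mathcal E_l$. Since $|g|\le\sqrt d$ on $\Omega$, we may assume $|b|\le\sqrt d$.

Let $\pi_j$ be the squared norm of row $j$ of $A_l$, so that $\sum_j\pi_j=1$. Normalizing the nonzero rows gives units $\phi_j$ over $\mathcal E_l$ such that
$$\mathcal E_{l+1}=\Big\{\sum_j\pi_ja_j\phi_j:\ \sum_j\pi_ja_j^2\le1\Big\}.\tag{7}$$

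**Proof of Lemma 1.** Homogeneity follows by changing the last layer. To add a layer, shift the output to be positive on $\Omega$ and pass it through one ReLU. Subadditivity follows by placing side by side two networks, each with equal layer norms.

A network with $\prod_l\|A_l\|_F\le1$ belongs to an ellipsoid, up to a constant. If $g=G_1-G_2$ with $G_1,G_2$ convex and 1-Lipschitz, then
$$(g+b)_+=\max(G_1+b,G_2)-G_2$$
has the same form. Since $\sum_j\pi_j|a_j|\le1$ in (7), induction gives this form for all units and all members of ellipsoids. It passes to uniform limits by the Arzelà–Ascoli theorem. Finally, the second differences of a convex $M$-Lipschitz function are nonnegative and telescope to at most $2sM$. This gives (3). ∎

### A.2 Sums of bumps

We use the ridge decomposition familiar from Bach (2017) and Ongie et al. (2020). For $g\in H^{(d+3)/2}(\mathbb R^d)$, Fourier inversion gives
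$$g(x)=\int_{S^{d-1}}g_\omega(\omega^\top x)\,d\omega,\qquad g_\omega(s)=c\int_{\mathbb R}\hat g(\xi\omega)|\xi|^{d-1}e^{i\xi s}\,d\xi.$$
On $I=[-\sqrt d,\sqrt d]$, Taylor's formula reads
$$u(s)=u(-\sqrt d)+u'(-\sqrt d)(s+\sqrt d)_++\int_Iu''(b)(s-b)_+\,db.\tag{8}$$
Since $g_\omega'\in L_2(\mathbb R)$, we have $\|g_\omega'\|_\infty\le\|g_\omega''\|_1$. Therefore
$$P^{(2)}(g)\le2\int\|g_\omega''\|_{L_1(\mathbb R)}\,d\omega.\tag{9}$$
The right side is translation invariant, and is multiplied by $R$ when $g$ is replaced by $g(R\,\cdot)$.

Let $\mu$ be the law of an independent pair $(\omega,b)$. The law of $\omega$ is an equal mixture of the uniform laws on the sphere and on the coordinate vectors. The law of $b$ is an equal mixture of the uniform law on $I$ and a point mass at $-\sqrt d$. Let $\|g\|_\mu$ be the infimum of $\|a\|_{L_2(\mu)}$ over representations
$$g(x)=\text{constant}+\int a(\omega,b)(\omega^\top x-b)_+\,d\mu,\qquad x\in\Omega.$$
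Plancherel's theorem bounds $\int(\|g_\omega'\|_2^2+\|g_\omega''\|_2^2)\,d\omega$ by $C\|g\|^2_{H^{(d+3)/2}}$. Hence (8) gives
$$P^{(2)}(g)\le\|g\|_\mu\le C\|g\|_{H^{(d+3)/2}},\qquad\|u(x_\ell)\|_\mu\le C(\|u'\|_\infty+\|u''\|_\infty).\tag{10}$$

Functions represented through $\mu$ can share a first layer:
$$P^{(3)}\Big(\sum_jc_j(g_j-t_j)_+\Big)\le\Big(\sum_j|c_j|\Big)\max_j\|g_j\|_\mu.\tag{11}$$
To see this, suppose first that $\mu$ has finitely many atoms, with masses $\mu_k$. Take first-layer rows $\sqrt{\mu_k}\,\omega_k$, second-layer entries $\sqrt{|c_j|\mu_k}\,a_j(\omega_k,b_k)$, and output weights $\operatorname{sign}(c_j)\sqrt{|c_j|}$. For the actual $\mu$, average each $a_j$ over the cells of a fine partition and pass to the uniform limit.

**Lemma A.1 (Penalty of a Sum of Bumps).** *Let $\Psi=\psi_1\otimes\dots\otimes\psi_d$ with $\psi_\ell\in C_c^{d+3}(\mathbb R)$. For $R\ge1$, let $f=\sum_ic_i\Psi(Rx-i)$, summed over $i\in\mathbb Z^d$ with $|i|_\infty\le CR$. Then*
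$$\text{(a) }P^{(2)}(f)\le CR\|c\|_1,\qquad\text{(b) }\|f\|_\mu\le CR^{3/2}\|c\|_2,\qquad\text{(c) }P(f)\le CR^{d/\alpha}\|c\|_\infty.$$

*Proof.* The functions $\xi\mapsto|\xi|^{d+1}\hat\Psi(\xi\omega)$ are bounded in $H^1(\mathbb R)$, so $\|\Psi_\omega''\|_1\le C$. Thus (9) gives (a). Bounded overlap gives $\|f\|_{H^s}\le CR^{s-d/2}\|c\|_2$ for $s=0$ and $s=d+3$. Interpolation and (10) give (b), which implies (c) for $L=2$.

It remains to prove (c) for $L=3$ and $\|c\|_\infty\le1$. Take independent random signs $\xi_{\ell,j}$, and put
$$\xi_i=\prod_{\ell=1}^d\xi_{\ell,i_\ell},\qquad h_\ell(x)=\sum_j\xi_{\ell,j}\psi_\ell(Rx_\ell-j).$$
Then $h_1\cdots h_d=\sum_i\xi_i\Psi(Rx-i)$. Also $|h_\ell|\le C$ and $\|h_\ell\|_\mu\le CR^2$.

Divide the indices into cubes $Q$ of side $k=\lfloor R^{(d-1)/(d+3)}\rfloor$. Applying the Khintchine and Minkowski inequalities in each coordinate gives $E|\sum_iw_i\xi_i|\ge2^{-d/2}\|w\|_2$. By the Hahn–Banach theorem, there are random variables $X_Q$ with
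$$|X_Q|\le1,\qquad E(X_Q\xi_i)=(2k)^{-d/2}c_i\,1(i\in Q).$$
Let $\chi_Q$ be translates of a fixed smooth tensor-product cutoff at scale $k/R$, equal to one on the supports of the bumps indexed by $Q$. Put $h_0=\sum_QX_Q\chi_Q$. Then $|h_0|\le C$, and (b) gives $\|h_0\|_\mu\le C(R/k)^{(d+3)/2}\le CR^2$.

With further independent signs $s_0,\dots,s_d$,
$$f=(2k)^{d/2}E(h_0h_1\cdots h_d)=\frac{(2k)^{d/2}}{(d+1)!}E\Big\{s_0\cdots s_d\Big(\sum_{\ell=0}^ds_\ell h_\ell\Big)^{d+1}\Big\}.$$
Expand the power by Taylor's formula on a bounded interval, and apply (11). This yields $P^{(3)}(f)\le Ck^{d/2}R^2\le CR^{d/\alpha_3}$. ∎

## Appendix B. Metric Entropy

The proof removes an interpolant and samples the remainder, a form of Maurey's empirical method. Matoušek (1996) used a related variance reduction for zonoids. Here the interpolant is adapted to a convex function.

For $0<t\le1$, let $X$ be the regular grid in $\Omega$ with spacing $1/\lceil1/t\rceil$.

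**Lemma B.1 (Interpolation of Convex Functions).** *Let $t\le\delta^2\le1$. There is a family $\mathcal T$ of stochastic matrices on $X$, with $\log|\mathcal T|\le C\delta^{-d}\log(e/t)$, having the following properties. Each $T\in\mathcal T$ has at most $C\delta^{-d}$ nonzero columns and satisfies $|\sum_vT_{xv}v-x|\le C\delta^2$. For each convex 1-Lipschitz $F$, some $T\in\mathcal T$ satisfies $TF-F\le C\delta^2$ on $X$.*

*Proof.* Assume $F(0)=0$. By Bronshtein and Ivanov (1975), a convex body of bounded diameter in $\mathbb R^{d+1}$ is within Hausdorff distance $\delta^2$ of a polytope with at most $C\delta^{-d}$ vertices. Apply this to
$$\{(x,z):x\in\Omega,\ F(x)\le z\le2\sqrt d\}.$$
Move the first $d$ coordinates of each vertex to the nearest point of $X$, and call the resulting points nodes. For every $x$, some probability vector $w$ on the nodes satisfies
$$\Big|\sum_vw_vv-x\Big|\le C\delta^2,\qquad\sum_vw_vF(v)\le F(x)+C\delta^2.$$
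Record the nodes and the values $\tilde F(v)$ of $F$ rounded to multiples of $t$. Let row $x$ of $T$ minimize $\sum_vw_v\tilde F(v)$ subject to the first constraint, with ties broken by a fixed rule. Then $T$ depends only on the record and has the stated properties. ∎

For any $T\in\mathcal T$ and any convex 1-Lipschitz $G$, Jensen's inequality gives $TG-G\ge-C\delta^2$. Hence
$$|TG-G|\le TG-G+C\delta^2.\tag{12}$$

**Proof of Lemma 3.** Taking $\delta^2=t$ shows that convex 1-Lipschitz functions vanishing at zero have entropy at most $Ct^{-d/2}\log(e/t)$. By Lemma 1, this settles $d=1$ and the planar case.

For the other cases, consider all $m$-tuples whose members lie in one common ellipsoid of depth $l$. The ellipsoid may vary with the tuple. Let $H_l(t,m)$ be the logarithm of the covering number of this set in the maximum of the supremum norms, with centers in the set. We need to bound $H_L(t,1)$.

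Fix an integer $K$, on which constants may depend, and let $t\le\delta^2\le1$. Put
$$\Lambda=\log(em/t),\qquad u_k=\sqrt d\,t^{k/K},\qquad m_k=\big\lceil C\Lambda t^{-2}\min(u_k,\delta)\min(u_k,\delta^2)\big\rceil.$$
We claim that
$$H_{l+1}(Ct,m)\le C\Lambda^2m(\delta^{-d}+\delta^3t^{-2})+\sum_{k=0}^{K-1}H_l(u_{k+1}/2,m_k).\tag{13}$$

We describe a tuple of depth $l+1$ in $K$ stages. At stage $k$, the functions still to be described have the form
$$f_i^k=\sum_j\pi_ja_{ij}e_j,\qquad e_j=\phi_j-\tilde\phi_j,\qquad\sum_j\pi_ja_{ij}^2\le C,\qquad\|e_j\|_\infty\le u_k.$$
Here $\pi$ is a probability vector, the $\phi_j$ are units over one ellipsoid of depth $l$, and the $\tilde\phi_j$ are units that have already been recorded. By (7), we can start with $\tilde\phi_j=0$.

*Interpolation.* Each $e_j$ is a signed sum of four convex 1-Lipschitz functions. Let $G_j$ be their unsigned sum. Choose $T_i$ by applying Lemma B.1 to a constant multiple of
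$$|x|^2+\sum_j\pi_ja_{ij}^2G_j(x).$$
By (12), the term $|x|^2$ forces $\sum_v(T_i)_{xv}|v-x|^2\le C\delta^2$. Write $q_{ij}=e_j-T_ie_j$, $u=\min(u_k,\delta)$ and $w=\min(u_k,\delta^2)$. The Lipschitz property, (12) and $\|e_j\|_\infty\le u_k$ give, on $X$,
$$|q_{ij}|\le Cu,\qquad\sum_j\pi_ja_{ij}^2|q_{ij}|\le Cw.$$

*Sampling.* Replacing $a_{ij}$ by $a_{ij}'=a_{ij}1(|a_{ij}|\le w/t)$ changes $\sum_j\pi_ja_{ij}q_{ij}$ by at most $Ct$. When $j\sim\pi$, the variable $a_{ij}'q_{ij}(x)$ is bounded by $Cuw/t$ and has second moment at most $Cuw$. Also, $(a_{ij}')^2$ is bounded by $uw/t^2$ and has mean at most $C$.

Apply Bernstein's inequality and a union bound over $i\le m$ and $x\in X$. There is a sample of $m_k$ indices such that every sample mean of $(a_{ij}')^2$ is at most $C$, and
$$f_i^k=T_if_i^k+(\mathrm{Id}-T_i)\frac1{m_k}\sum_{j\text{ sampled}}a_{ij}'e_j+O(t)\quad\text{on }X.$$

*Recording.* Record each $T_i$. Record, to precision $t$, the values of $f_i^k$ at its nodes and the sampled coefficients. For $k\ge1$, also record which indices were sampled. The logarithm of the number of choices is at most $C\Lambda m(\delta^{-d}+m_k)$.

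Next record units $\tilde\phi_j'$ within $u_{k+1}$ of the sampled $\phi_j$. Including their biases, this costs $H_l(u_{k+1}/2,m_k)+C\Lambda m_k$. Define
$$f_i^{k+1}=\frac1{m_k}\sum_{j\text{ sampled}}a_{ij}'(\phi_j-\tilde\phi_j').$$
These functions have the form required at the next stage. Moreover, $f_i^k$ equals a function determined by the record, plus $(\mathrm{Id}-T_i)f_i^{k+1}$, plus $O(t)$.

We have $\|\mathrm{Id}-T_i\|_{\infty\to\infty}\le2$ and $|f_i^K|\le Ct$. Two tuples with the same full record therefore agree to within $Ct$ on $X$, and hence on $\Omega$. This proves (13).

*Solving the recursion.* Write $\lessapprox$ for an inequality that holds up to a factor $C_\eta(m/t)^\eta$ for every $\eta>0$. Since $H_1(t,m)\le Cm\log(e/t)$, the choice $\delta=t^{2/(d+3)}$ gives $H_2(t,m)\lessapprox mt^{-\alpha_2}$. This settles $L=2$.

Now let $d\ge3$, so that $1\le\alpha_2\le\alpha_3<2$. We prove by induction that
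$$H_l(t,m)\lessapprox mt^{-\alpha_2}+m^{1-\alpha_3/2}t^{-\alpha_3}.\tag{14}$$
Since $K$ is arbitrary, replacing $u_{k+1}$ by $u_k$ in this bound loses only an admissible factor. For $u\ge t$,
$$u^{1-\alpha_2}\min(u,\delta^2)\le\delta^{4-2\alpha_2},\qquad(u/t)^{2-\alpha_3}u^{-\alpha_3}\le t^{-\alpha_3}.$$
Thus (13) and (14) give
$$H_{l+1}(Ct,m)\lessapprox m\delta^{-d}+m\delta^3t^{-2}+\delta^{4-2\alpha_2}t^{-2}+t^{-\alpha_3}.$$
Take
$$\delta=\min\{t^{2/(d+3)},\ (mt^2)^{1/(d+4-2\alpha_2)}\}.$$
Then $t\le\delta^2\le1$, and both middle terms are at most the first. The identity $\alpha_3=2d/(d+4-2\alpha_2)$ gives (14) at depth $l+1$. Setting $m=1$ completes the proof. ∎

Apply Theorem 1 to the empirically centered functions with $P(f)\le1$, and treat the mean separately. For each $\alpha'\in(\bar\alpha,2)$, with high probability,
$$|\langle\epsilon,f\rangle_n|\le\frac{\log n}{\sqrt n}\Big\{\|f\|_n+\|f\|_n^{1-\alpha'/2}P(f)^{\alpha'/2}\Big\}\quad\text{whenever }P(f)<\infty.\tag{15}$$

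## Appendix C. Exact Convergence Rates

Fix a smooth $\psi$ with values in $[0,1]$, supported in $[1/3,2/3]$ and equal to one on $I_0=[4/9,5/9]$. For an integer $R$, put
$$\Psi_i(x)=\prod_\ell\psi(Rx_\ell-i_\ell),\qquad i\in\{0,\dots,R-1\}^d.$$
We call $(i+I_0^d)/R$ the *plateau* of $\Psi_i$. Interpolation between Sobolev norms gives
$$\Big\|\sum_ic_i\Psi_i\Big\|_{B^\beta_{p,q}}\le CR^{\beta-d/p}\|c\|_p.\tag{16}$$

### C.1 Fitting the noise

**Proof of Lemma 2.** Take $R=\lceil C_2(n\tau^2)^{1/d}\rceil$ and $N=R^d$. With probability at least $1-Ne^{-cn/N}$, every plateau contains at least $cn/N$ design points. Given such a design, the variables $Z_i=\langle\epsilon,\Psi_i\rangle_n$ are independent centered Gaussians with variances at least $c/(nN)$. Hence
$$\sum_i|Z_i|\ge c\sqrt{N/n}\ge2\tau$$
with probability at least $1-e^{-cN}$, provided $C_2$ is large. A union bound covers all relevant $R$.

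Put $g_\tau=\tau\sum_i\operatorname{sign}(Z_i)\Psi_i$. Lemma A.1(c) gives $P(g_\tau)\le C\tau N^{1/\alpha}\le CS(\tau)$. ∎

The next argument is a nonconvex counterpart of the noise barrier of Bellec (2018). The observation that interpolation becomes cheap at large depth appears in Jacot (2023).

**Proof of Lemma 6.** Write
$$\hat f=\hat f_\lambda,\qquad\hat M=P(\hat f),\qquad W=2\langle\epsilon,\hat f-f_0\rangle_n,\qquad D=\rho^2\log n.$$
We may take $\eta$ small, and it suffices to prove the bound with $C\eta$ in place of $\eta$. Work on the event where Lemma 2 and (15) hold, $\|\epsilon\|_n\le2\sigma$, and $\|f_0-f^*\|_n^2\le D$. This event has high probability, using Markov's inequality for the last condition, and it does not depend on $\lambda$.

Assume $\|\hat f-f^*\|_n\le\rho$ and $\hat M>C_0P(f_0)$. By (2),
$$2\langle\epsilon,g-f_0\rangle_n\le W+\lambda\{P(g)^\kappa-\hat M^\kappa\}+\|g-f^*\|_n^2+D.\tag{17}$$
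Taking $g=f_0+g_\tau$ gives, for large $n$,
$$\tau^2\le W+\lambda\{P(f_0+g_\tau)^\kappa-\hat M^\kappa\},\qquad\rho n^\eta\le\tau\le n^{-\eta}.\tag{18}$$

*Suppose $\kappa<1$.* Take $g=f_0$ and then $g=2\hat f-f_0$ in (17). With $B=(2^{2/L}+C_0^{-2/L})^{L/2}$, we obtain
$$(1-C_0^{-\kappa})\lambda\hat M^\kappa-2D\le W\le(B^\kappa-1)\lambda\hat M^\kappa+CD.$$
As $C_0\to\infty$, the two coefficients tend to $1$ and $2^\kappa-1<1$. For large $C_0$, it follows that $\lambda\hat M^\kappa\le CD$ and $W\le CD$.

Now (18) forces $\lambda\ge c\tau^2S(\tau)^{-\kappa}$, and so
$$\hat M\le C(D/\tau^2)^{1/\kappa}S(\tau).$$
The two endpoint values of $\tau$ give
$$\hat M\le n^{1/\alpha+C\eta}\min\{\rho^{1+2/\alpha},\rho^{2/\kappa}\}=n^{1/\alpha+C\eta}\rho^\gamma.$$

*Suppose $\kappa=1$.* Then $\gamma=1+2/\alpha$, so it suffices to rule out $\hat M\ge C_3S(\rho n^\eta)$ for a large constant $C_3$. If this inequality holds, let $\tau$ be the largest value in $[\rho n^\eta,n^{-\eta}]$ with $C_3S(\tau)\le\hat M$. For large $C_0$ and $C_3$, we have $P(f_0+g_\tau)\le\hat M$. Thus (18) gives $W\ge\tau^2$.

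If $\tau=n^{-\eta}$, this contradicts the Cauchy–Schwarz bound $W\le C\sqrt D$. Otherwise $\hat M=C_3S(\tau)$, and (15) gives
$$W\le n^{C(\alpha'-\alpha)}\,\tau^2(\rho/\tau)^{1-\alpha/2}\log^Cn.$$
Since $\rho/\tau\le n^{-\eta}$, this is $o(\tau^2)$ when $\alpha'$ is chosen close enough to $\alpha$. This is again a contradiction. ∎

### C.2 Approximation

**Proof of Lemma 4.**

*Case (J).* Put $\delta=\rho^2$ and
$$f_0=\{(\phi+\delta)_+-(\phi-\delta)_+\}/(2\delta).$$
This is a kernel-smoothed step, as in Bannick and Simon (2023), composed with $\phi$. Its squared error is at most $\operatorname{vol}\{|\phi|\le\delta\}\le C\delta$. Applying (10) to $\phi$ times a cutoff gives $P^{(2)}(\phi)<\infty$, so $P^{(3)}(f_0)\le C/\delta$. For affine $\phi$, the same bound holds at depth two.

*Case (J′).* By translation invariance of (9), center the ball at zero, and let $t_0$ be its radius. Bessel asymptotics give, for $|\xi|\ge1$,
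$$\widehat{f^*}(\xi\omega)=\sum_\pm e^{\pm it_0\xi}a_\pm(\xi),\qquad|a_\pm^{(j)}(\xi)|\le C|\xi|^{-(d+1)/2-j},\quad j=0,1.$$
Define $f_0$ by a smooth radial frequency cutoff at $1/\delta$, where $\delta=\rho^2$. Plancherel's theorem bounds its squared error by $C\delta$.

The inequality $\|\check m\|_1\le C\|m\|_2^{1/2}\|m'\|_2^{1/2}$ shows that frequencies $|\xi|\asymp2^j$ contribute at most $C2^{j(d+1)/2}$ to (9). Frequencies $|\xi|\lesssim1$ contribute at most $C$. Summing gives $P(f_0)\le C\rho^{-(d+1)}$.

*Cases (H) and (B).* Expand $f^*$ in sufficiently smooth, compactly supported tensor-product wavelets, keeping those that meet $\Omega$. At each dyadic resolution $R$, this gives a bounded number of sums as in Lemma A.1, with $\|c\|_p\le CR^{d/p-\beta}$. Each sum has $L_2$ norm at most $CR^{-d/2}\|c\|_2$.

For (H), where $p=\infty$, keep the levels $R\le\rho^{-1/\beta}$. The error is at most $C\rho$, and each level has penalty at most $CR^{d/\alpha-\beta}\le C\rho^{1-\nu}$.

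For (B), the $J$ largest coefficients have $\ell_1$ norm at most $J^{1-1/p}\|c\|_p$. The remaining coefficients have $\ell_2$ norm at most $J^{1/2-1/p}\|c\|_p$. Put $R_j=\rho^{-1/\beta_j}$, so that $R_1\le R_0$.

- For $R\le R_1$, keep the whole level. Apply Lemma A.1(a) to the $R$ largest coefficients and Lemma A.1(b) to the rest. The penalty is at most $CR^{(d+3)/2-\beta_1}\le C\rho^{1-\nu}$.
- For $R_1<R\le R_0$, which occurs only if $p<2$, define $J\ge1$ by $R^{-\beta_0}J^{1/2-1/p}=\rho$. Keep the $\lceil J\rceil$ largest coefficients. The error is at most $C\rho$, and the penalty is at most $CR^{1+d/p-\beta}J^{1-1/p}$. This bound is monotone in $R$, with endpoint values $C\rho R_1^{(d+3)/2}$ and $C\rho R_0^{(d+2)/2}$. Both are at most $C\rho^{1-\nu}$.
- Discard all levels $R>R_0$. Their total error is at most $C\rho$.

In both cases $O(\log(1/\rho))$ levels are kept, so Lemma 1 completes the proof. ∎

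**Lemma C.1 (From Volume to Empirical Error).** *Suppose $\|f^*\|_\infty+h\le CM$, $M/h\le n^C$, and $nv\ge n^{c}(M/h)^{\bar\alpha}$. For large $n$, the following holds with probability at least $1-e^{-n^{c/2}}$. Every $f$ with $P(f)\le M$ and $\operatorname{vol}\{|f-f^*|\ge h\}\ge v$ satisfies $\|f-f^*\|_n^2\ge h^2v/18$.*

*Proof.* If $|f(0)|$ exceeds a large multiple of $M$, then $|f-f^*|\ge h$ everywhere. By Lemma 3, the remaining functions have an $h/3$-net with logarithmic size $o(nv)$.

Consider a net point $g$ with $\operatorname{vol}\{|g-f^*|\ge2h/3\}\ge v$. This set contains at least $nv/2$ design points, except with probability $e^{-nv/8}$. At those points, any $f$ within $h/3$ of $g$ has error at least $h/3$. A union bound over the net finishes the proof. ∎

**Proof of Lemma 5.** Put $M=C_1\rho^{1-\nu}$. Since $r\le2/(2+\alpha\nu)$,
$$n\rho^2\ge cn^{1-r'/r}(M/\rho)^\alpha.\tag{19}$$
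We first bound the volume on which $f$ must err.

*Case (J).* Let $e$ be the unit vector in the direction of $\nabla\phi$ at an interior zero. Near that zero, the points satisfying $\phi(x)\le0<\phi(x+e/(2M))$ have volume at least $c/M$. An $M$-Lipschitz function errs by at least $1/4$ at one point of each such pair. Hence $\operatorname{vol}\{|f-f^*|\ge1/4\}\ge c\rho^2$.

*Case (B).* If the first term attains the maximum in (4), take $R=\lceil\rho^{-1/\beta_0}\rceil$ and $J=1$. Otherwise take $R=\lceil\rho^{-1/\beta_1}\rceil$ and $J=R$. Set
$$f^*=h\sum_{j=0}^{J-1}\Psi_{(j,0,\dots,0)},\qquad h=cR^{d/p-\beta}J^{-1/p}.$$
By (16), $f^*\in\mathcal F$. Also $h^2JR^{-d}\asymp\rho^2$ and $hRJ\asymp\rho^{1-\nu}$.

Let $e_1$ be the first coordinate vector. For $z\in I_0^d/R$ and $j<J$, consider the three points
$$z+(j+s)e_1/R,\qquad s\in\{-1/3,0,1/3\}.$$
The values of $f^*$ there are $0,h,0$. If $f$ errs by less than $h/4$ at all three, its second difference has absolute value at least $h$. When $P(f)\le hRJ/4$, inequality (3) allows this for at most $J/3$ values of $j$. Integrating over $z$ gives
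$$\operatorname{vol}\{|f-f^*|\ge h/4\}\ge cJR^{-d}.$$
For large $n$, this applies to every $f$ with $P(f)\le n^{-\eta}\rho^{1-\nu}$.

*Case (H).* Take $R=\lceil\rho^{-1/\beta}\rceil$, $h=cR^{-\beta}$ and $f^*=h\sum_i\xi_i\Psi_i$, with independent random signs $\xi_i$. Put $M'=n^{-\eta}\rho^{1-\nu}\asymp n^{-\eta}hR^{d/\alpha}$. By Lemma 3, the functions with $P(f)\le M'$ and $|f(0)|\le C(M'+h)$ have an $h/2$-net with logarithmic size $o(R^d)$. Those with larger $|f(0)|$ err by at least $h$ everywhere.

For a fixed net point $g$, consider the fraction of each plateau on which $|g-f^*|\ge h$. These fractions are independent, with means at least $1/2$. By Hoeffding's inequality, their average is at least $1/4$ except with probability $e^{-R^d/8}$. Thus some fixed choice of signs gives $\operatorname{vol}\{|f-f^*|\ge h/2\}\ge c$ whenever $P(f)\le M'$.

*Passing to the sample.* In these three cases we have found an error level $h\le1$ and a volume $v$ with $h^2v\asymp\rho^2$. By (19),
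$$nv\,(M/h)^{-\alpha}\ge cn^{1-r'/r}\rho^{-\alpha}.$$
The right side is a positive power of $n$ when $r'$ is close to $r$. So Lemma C.1 applies whenever $\bar\alpha=\alpha$. In the planar case, the constructions for (J) and (B) satisfy $M/h\le C(M/\rho)^{4/5}$. Since $\alpha=10/11>4/5$, (19) again verifies its hypothesis.

*Case (J′).* Let the ball have center $x_0$ and radius $t_0$. Choose a bounded function $k$, supported on $[-1,1]$, that is orthogonal to polynomials of degree at most $d$ and satisfies $\int_{-1}^0k=1$. For small $\delta$, put
$$\varphi(x)=|x-x_0|^{1-d}\,k\{(|x-x_0|-t_0)/\delta\}.$$
Then $\int\varphi=0$ and $\int\varphi f^*=|S^{d-1}|\delta$.

For $|\omega|=1$, the average of $(\omega^\top(x-x_0)-b)_+$ over the sphere $|x-x_0|=t$ is $tA(b/t)$, where $A''(s)=c(1-s^2)_+^{(d-3)/2}$. Near $t_0$, this average is Hölder of order $(d+1)/2$ in $t$, uniformly in $b$ up to an additive constant. At integer orders, this means that the preceding derivative is Lipschitz. The vanishing moments of $k$ bound the integral of each such neuron against $\varphi$ by $C\delta^{(d+3)/2}$. Summing over neurons gives
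$$\Big|\int\varphi f\Big|\le CP(f)\,\delta^{(d+3)/2}.$$

Take $\delta$ to be a sufficiently small multiple of $\rho^2$. Then $P(f)\le M$ implies $\int|\varphi||f-f^*|\ge c\delta$, while $\varphi$ is bounded and its support has volume at most $C\delta$. We may assume $\|f-f^*\|_\infty\le CM$, since otherwise $|f-f^*|\ge1$ everywhere. For some dyadic $h\in[c,CM]$, it follows that
$$\operatorname{vol}\{|f-f^*|\ge h\}\ge v_h:=c\rho^2/(h\log n).$$
It suffices to check the hypothesis of Lemma C.1 at the two endpoints of this range. At $h\asymp1$ it follows from (19) as before. At $h\asymp M$ it follows from (19) and $\alpha_2(d+2)>d+1$, which holds for $d\ge2$. A union bound over the $O(\log n)$ levels completes the proof. ∎

### C.3 Proof of Theorem 2

*Part (a).* Take $r'\in(r,r+\eta)$ close to $r$, and put $\rho^2=n^{-r'}$. By (6),
$$n^{1/\alpha}\rho^\gamma=n^{-2\eta_0}\rho^{1-\nu},\qquad\eta_0=\frac{r'/r-1}{2\alpha}>0.$$
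For (J) and (J′), take $f_0$ from Lemma 4. For (B) and (H), take $f^*$ from Lemma 5(b) with $\eta_0$ in place of $\eta$, and take $f_0=0$.

By Lemma 6, with high probability every fit with MSE at most $\rho^2$ satisfies
$$P(\hat f_\lambda)\le C_0P(f_0)+n^{-\eta_0}\rho^{1-\nu}.$$
Lemma 5 then bounds its MSE below by $c\rho^2/\log n$. Thus every fit has MSE at least $n^{-r-\eta}$ for large $n$.

*Part (b).* Take $\alpha'>\alpha$ close to $\alpha$. Define $\gamma'$ and $r'$ by (6), with $\alpha'$ in place of $\alpha$ and with $\nu$ unchanged. Put
$$\rho^2=n^{-r'},\qquad M=\rho^{1-\nu}=n^{1/\alpha'}\rho^{\gamma'},\qquad\lambda_n=\rho^2M^{-\kappa}\log^3n.$$
Take $f_0$ from Lemma 4, and write $e=\hat f_{\lambda_n}-f_0$.

With high probability, both (15) and $\langle\epsilon,e\rangle_n\le2\sigma\|e\|_n$ hold. Applying Young's inequality to each gives
$$2\langle\epsilon,e\rangle_n\le\tfrac14\|e\|_n^2+C\log^2n\Big[\frac1n+\min\Big\{1,\Big(\frac{P(e)}{n^{1/\alpha'}}\Big)^{2\alpha'/(2+\alpha')}\Big\}\Big].$$
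Since $2/\gamma'=\min\{\kappa,2\alpha'/(2+\alpha')\}$, the minimum is at most
$$\rho^2\{P(e)/M\}^{2/\gamma'}\le\rho^2+C\rho^2M^{-\kappa}\{P(\hat f_{\lambda_n})^\kappa+P(f_0)^\kappa\}.$$
Insert these bounds in (2) with $g=f_0$. For large $n$, the penalty on the left absorbs the term containing $P(\hat f_{\lambda_n})$. Using $\|e\|_n^2\le2\|\hat f_{\lambda_n}-f^*\|_n^2+2\|f_0-f^*\|_n^2$, we obtain
$$\|\hat f_{\lambda_n}-f^*\|_n^2\le3\|f_0-f^*\|_n^2+\rho^2\log^Cn.$$
By Lemma 4 and Markov's inequality, the right side is at most $n^{-r'}\log^Cn$ with high probability, uniformly over $\mathcal F$. Finally, $r'\to r$ as $\alpha'\downarrow\alpha$. ∎
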